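\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\usepackage[noend]{algpseudocode}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\reg}{\textsc{Regret}}

\begin{document}
\title{Learning the Path and DNN Partition at the Minimax Rate under Undetected Attacks and Switching Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In collaborative edge inference, a mobile device repeatedly chooses a network path and a way to split a deep neural network along it. Network speeds are unknown, paths may be attacked, and changing paths is costly. Huang, Zhang and Xu modelled this as an adversarial group linear bandit with switching costs and stated a regret bound of $O(T^{3/4}\sqrt{\log T})$ over $T$ tasks. In this paper, we determine the minimax regret. With $G$ paths, $d$ parameters per path and switching cost $\tau$, it is $\widetilde\Theta(d\sqrt{GT}+(\tau G)^{1/3}T^{2/3})$. At long horizons it is $\Theta((\tau G)^{1/3}(T/\log T)^{2/3})$, with constants independent of $d$. Our algorithm attains these rates in a harder model, in which attacks have arbitrary intensities that the device never observes. It runs in polynomial time in the original model, and also under undetected attacks if rewards lie in $[0,1]$ and attack-free means are bounded away from zero. We also prove an $\Omega(d\sqrt{GT})$ lower bound that holds without attacks or switching costs.
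\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} mobile device that cannot run a deep neural network (DNN) quickly enough may cut it into segments and hand them to the nodes on a route to an edge server. Each task then requires two decisions: which path to use, and which layers to place on each node. The delay is linear in the unknown per-unit processing and transmission times. An attack on the path can destroy the benefit of offloading, and a change of path forces the model to be reloaded.

Huang, Zhang and Xu \cite{source} formulated this problem as an \emph{adversarial group linear bandit with switching costs}. Their Theorem 1 states that the algorithm B-EXPUCB has total regret $O(T^{3/4}\sqrt{\log T})$. When each path offers a single partition, the problem is a multi-armed bandit with switching costs, for which Gan \cite{gan} recently found the exact rate $(T/\log T)^{2/3}$.

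Three difficulties separate that special case from the full problem. \textbf{First}, the reward of a path depends on how well its partition has been learned. A rarely used path looks worse than it is, and its rewards react to the learner's own choices, whereas the method of \cite{gan} relies on rewards fixed in advance. \textbf{Second}, B-EXPUCB must recognize attacked tasks in order to discard them. This is impossible if an attack only degrades the reward, or if the feedback is a single success bit. \textbf{Third}, the right dependence on the dimension is unclear, because estimating the value of a path can be much cheaper than finding its best partition \cite{maiti}.

We address all three difficulties. Our contributions are as follows.
\begin{itemize}
\item We design an algorithm, D-CORRAL, whose total regret is
\[
O\big(d\sqrt{GT}\log T+(\tau G)^{1/3}(T/\ell)^{2/3}\big).
\]
Here $\ell\ge1$ is explicit and has order $\log T$ at long horizons. The cost of learning the partitions is therefore additive, and the leading term does not involve $d$.
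\item The bound holds for unobserved attacks of any intensity. In full generality our arm selector enumerates a net. We give polynomial-time selectors for the model of \cite{source}, and for unobserved attacks when rewards lie in $[0,1]$ and attack-free means are bounded away from zero.
\item We prove an $\Omega(d\sqrt{GT})$ lower bound. Together with the known switching lower bound, it shows that D-CORRAL is optimal within a factor $O(\log T)$ jointly in $G,d,\tau,T$, and within a constant factor at long horizons.
\item We show that with $T^b$ switches, $0<b<1$, the optimal reward regret is $\Theta(T^{1-b/2}/\log T)$. In particular, the separate reward and switching bounds stated in \cite{source} cannot hold together.
\end{itemize}

\begin{table}[h]
\centering
\caption{Comparison of Regret Guarantees at Long Horizons}
\begin{tabular}{|c|c|c|c|}\hline
 & \cite{source} & \cite{gan} & This paper\\\hline
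arms within a path & linear bandit & one & linear bandit\\\hline
attacks & binary, detected & arbitrary losses & graded, undetected\\\hline
total regret & $O(T^{3/4}\sqrt{\log T})$ (stated) & $\Theta(G^{1/3}(T/\log T)^{2/3})$, $\tau=1$ & $\Theta((\tau G)^{1/3}(T/\log T)^{2/3})$\\\hline
cost of learning arms & no lower bound & absent & additive $\widetilde\Theta(d\sqrt{GT})$\\\hline
\end{tabular}
\end{table}

\section{Related Work}
\textbf{Collaborative Edge Inference}. Partitioning on a fixed link was treated as a linear bandit in \cite{ans}. Adversarial group linear bandits were introduced in \cite{aglb}, and multi-hop paths and switching costs were added in \cite{source}. Table I compares the closest guarantees.

\textbf{Bandits with Switching Costs}. Playing one action per block gives regret $O(T^{2/3})$ \cite{adt}. Dekel et al.\ \cite{ddkp} matched this up to a logarithm, and Altschuler and Talwar \cite{at} treated switching budgets. Gan \cite{gan} closed the gap using two devices: comparisons at dyadic scales around a random switch, and detours triggered by poor observations. We take both devices from that paper, and the saving of $\log^{2/3}T$ is due to them. Our addition at the path level is a version that works while the paths are themselves learning from noisy rewards.

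\textbf{Combining Bandit Algorithms}. Running a bandit algorithm over other bandit algorithms is known as corralling \cite{corral}. We use Tsallis regularization \cite{zs} and give a bonus to rarely sampled learners, following \cite{fgmz,lzzz}. These works obtain $\sqrt T$ rates when switching is free.

\textbf{Linear Bandits}. Our general arm selector combines known tools: exponential weights with linear estimates \cite{bck}, a variance bonus \cite{bartlett}, and one copy per dyadic sampling probability \cite{jin}. Our efficient selector for undetected attacks builds its confidence set from online Newton steps, as in \cite{ol2m}. Like \cite{kws}, it randomizes between arms to remove a confounder, which is additive there and multiplicative here. Estimating the optimal value is easier than finding a good arm on the Euclidean ball \cite{maiti}, and lower bounds for this task on the cube were obtained by moment matching in \cite{value}. Our regret lower bound uses a random arm set, in the spirit of Wyner's soft covering argument \cite{wyner}.

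\section{System Model}
\subsection{Problem Formulation}
There are $G\ge2$ paths and $T\ge3$ rounds, one per task. Path $g$ has an unknown parameter $\theta_g\in\mathbb R^d$. Its layer assignments in round $t$ form a finite nonempty arm set $\mathcal X_{t,g}\subset\mathbb R^d$. All parameters and arms have Euclidean norm at most one. The attack-free mean reward $\ip{\theta_g}{x}$ represents the deadline minus the inference delay. The adversary multiplies it by $a_t(g)\in[0,1]$. Arm sets and attacks are arbitrary but fixed before play.

In round $t$ the learner sees the current arm sets, chooses $g_t$ and $x_t\in\mathcal X_{t,g_t}$, and observes only
\begin{equation}
r_t=a_t(g_t)\ip{\theta_{g_t}}{x_t}+\xi_t.
\end{equation}
The conditional law of $\xi_t$ may depend on earlier plays and rewards and on the current play. It is $1$-sub-Gaussian, meaning that $e^{\lambda\xi_t}$ has conditional mean at most $e^{\lambda^2/2}$ for all real $\lambda$. Other constant noise levels reduce to this one by rescaling. Two special cases matter for computation.
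\begin{itemize}
\item \textbf{Visible attacks (V)}: $a_t(g)\in\{0,1\}$, and $a_t(g_t)$ is revealed after the round. This is the setting of \cite{source}, where a zero reward signals an attack.
\item \textbf{Deadline slack (S)}: attacks are not revealed, $r_t\in[0,1]$, and every available arm satisfies $\ip{\theta_g}{x}\ge\kappa$ for a known $\kappa\in(0,1]$. This allows one-bit feedback.
\end{itemize}

\textbf{Optimal Benchmark}. Define the value of a path and the shortfall of the played arm by
\[
v_t(g)=a_t(g)\max_{x\in\mathcal X_{t,g}}\ip{\theta_g}{x}\in[-1,1],\qquad
\rho_t=v_t(g_t)-a_t(g_t)\ip{\theta_{g_t}}{x_t}\in[0,2].
\]
Thus $r_t=v_t(g_t)-\rho_t+\xi_t$. As in \cite{source}, the benchmark is a path $\gamma$ maximizing $\sum_tv_t(g)$.

\textbf{Regret}. Let $\Gamma_T=\sum_{t=2}^T\one\{g_t\ne g_{t-1}\}$ count the switches, each of which costs $\tau\ge0$. The reward regret and the total regret are
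\[
R_T=\sum_{t=1}^Tv_t(\gamma)-\E\sum_{t=1}^Tr_t,\qquad \reg(T)=R_T+\tau\,\E\Gamma_T.
\]

Some restriction on reactive attacks is necessary when $\tau>0$. Suppose that every unattacked path pays $\min\{1,\tau\}$ and that the adversary always blocks the path used last. The learner is paid at most $1+\Gamma_T$ times, while some path is open at least $T/2$ times. The total regret is then at least $\min\{1,\tau\}(T/2-1)$; see also \cite{at}.

Throughout, $c,C>0$ are universal constants, $\log$ is the natural logarithm, and $w=\lfloor\log_2T\rfloor+1$. We write $[z]_M$ for $z$ clipped to $[-M,M]$, and $\|x\|_V^2=x^\top Vx$.

\section{Structural Results on the Achievable Regret}
Before designing the algorithm, we identify two costs that no learner can avoid. Both arise already under (V). The first comes from switching. It is a consequence of \cite{ddkp}, with the sharper logarithm found in \cite{gan}. We derive it here for binary attacks and general $\tau$.

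\begin{proposition}\label{p:switch}
Consider the noiseless instances with binary attacks in which each path has one arm, of attack-free reward $1$.
\begin{itemize}
\item[(a)] If an algorithm has $\E\Gamma_T\le S$ on all of them, then on one of them
$R_T\ge c\min\{T,\ T\sqrt{G/(S+1)}/\log T\}$.
\item[(b)] If $\tau>0$ and $\tau Gw\le T$, every algorithm has $\reg(T)\ge c(\tau G)^{1/3}(T/\log T)^{2/3}$ on one of them.
\end{itemize}
\end{proposition}
\begin{proof}
We use the following result \cite[Section 3.2 and Corollary 1]{ddkp}. For $\eps,\sigma>0$ there is a centered Gaussian process $W_t$ with variances at most $w\sigma^2$ and the following property. For $i\in\{0,\dots,G\}$, let $\mathbb Q_i$ give action $g$ the loss $W_t+\frac12-\eps\one\{g=i\}$, clipped to $[0,1]$. The laws of the observations of any deterministic bandit player then satisfy
\begin{equation}\label{e:ddkp}
\frac1G\sum_{i=1}^G\mathrm{TV}(\mathbb Q_0,\mathbb Q_i)\le\frac\eps\sigma\sqrt{\frac{w\,\E_0[\Gamma_T+1]}{2G}}.
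\end{equation}
Conditioning on the random seed and applying Jensen's inequality extends this to randomized players.

Take $\sigma=1/(20\sqrt w)$ and $\eps\le1/4$. Given the losses, attack each path in each round independently, with probability equal to its loss. A bandit player can simulate the resulting feedback, so \eqref{e:ddkp} applies. Suppose that
\begin{equation}\label{e:few}
\E_0[\Gamma_T+1]\le G/(5000\eps^2w^2).
\end{equation}
Then the right side of \eqref{e:ddkp} is at most $1/5$. Under $\mathbb Q_i$ with $i\ge1$, path $i$ always has the largest mean. Its advantage is $\eps$ whenever $|W_t|\le1/4$, and this fails with probability at most $1/25$. Averaging over $i$ gives reward regret at least $\eps T(1-\frac1G-\frac15-\frac1{25})\ge\eps T/4$.

For (a), choose $\eps=\min\{1/4,\sqrt{G/(5000(S+1))}/w\}$. For (b), choose $\eps=\frac1{100}(\tau G/(Tw^2))^{1/3}$, so that the right side of \eqref{e:few} is at least $4$. If \eqref{e:few} holds, we are done. Otherwise $\tau\E_0\Gamma_T\ge\tau G/(10^4\eps^2w^2)=100\eps T$. The average reward regret under $\mathbb Q_0$ is nonnegative, because all paths have equal means given $W$. This proves (b).
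\end{proof}

The second cost comes from learning the partitions. We build an arm set on which deciding whether a path has an $\eps$-advantage already takes order $d^2/\eps^2$ observations. The learner must pay this price on a constant fraction of the paths.

\begin{proposition}\label{p:dim}
Let $T\ge Gd^2$. There is an arm set, common to all paths and rounds, on which every algorithm has $R_T\ge cd\sqrt{GT}$ for some $\theta_1,\dots,\theta_G$, with standard Gaussian noise and no attacks.
\end{proposition}
\begin{proof}
For $d$ below any fixed constant, use one arm per path. The claim then follows from the lower bound $\sqrt{(G-1)T}/27$ for unit-variance Gaussian bandits with means in $[0,1]$ \cite[Theorem 15.2]{ls}. Assume therefore that $d$ is large. Below, $o(1)$ denotes quantities that depend only on $d$ and vanish as $d\to\infty$.

\emph{The arm set.} Let $\mathsf N$ be the standard Gaussian law on $\mathbb R^d$, and let $\nu$ be $\mathsf N$ conditioned on $\mathcal S=\{z:\sqrt d/2\le\|z\|\le2\sqrt d\}$. Call $\{z:q(z)>0\}$ a quadric set if $q$ is a polynomial of degree at most two. These sets have VC dimension at most $(d+1)^2$. On a class of VC dimension $D$, the empirical law of $K$ independent samples has expected uniform error at most $C\sqrt{D/K}$ \cite[Theorem 8.3.23]{hdp}. Hence, for $K=\lceil e^{d/64}\rceil$, there are $z_1,\dots,z_K\in\mathcal S$ whose empirical law $\nu_1$ satisfies
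\begin{equation}\label{e:vc}
|\nu_1(A)-\nu(A)|\le C(d+1)e^{-d/128}\quad\text{for every quadric set }A.
\end{equation}
Take $\mathcal X=\{z_j/\|z_j\|:j\le K\}$. Let $\nu_0$ be $\mathsf N$ conditioned on $z\in\mathcal S$ and $\max_{x\in\mathcal X}\ip zx\le\sqrt d/4$. The last condition fails with probability at most $Ke^{-d/32}$. Thus $\nu_0$, $\nu$ and $\mathsf N$ are within $o(1)$ of each other in total variation. In contrast, $\max_{x\in\mathcal X}\ip zx\ge\sqrt d/2$ always holds under $\nu_1$.

\emph{Indistinguishability.} Put $n_0=\lfloor3T/(2G)\rfloor\ge d^2$ and $\delta^2=10^{-7}d/n_0$. Then $\|\delta z\|\le1$ on $\mathcal S$. Consider any procedure that makes $n_0$ adaptive plays $x_1,\dots,x_{n_0}$ on a path with parameter $\delta z$. Let $P_\lambda$ be the law of its transcript, including its random seed, when $z\sim\lambda$.

Under $P_{\mathsf N}$ the posterior of $z$ is Gaussian, with some mean $\mu$ and precision $\Lambda=I_d+\delta^2\sum_ix_ix_i^\top$. By Bayes' rule, $dP_\lambda/dP_{\mathsf N}=\int f\,d\lambda$, where
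\[
f(z)=(\det\Lambda)^{1/2}\exp\Big(\tfrac12\|z\|^2-\tfrac12\|z-\mu\|_\Lambda^2\Big)
\le\exp\big(n_0\delta^2/2+\ip z\mu\big).
\]
The inequality uses $\Lambda\succeq I_d$ and $\operatorname{tr}(\Lambda-I_d)=n_0\delta^2$. Under $P_{\mathsf N}$ we also have
\[
\E\|\mu\|^2=d-\E\operatorname{tr}\Lambda^{-1}\le\E\operatorname{tr}(\Lambda-I_d)=10^{-7}d.
\]
So the event $F=\{\|\mu\|^2\le10^{-5}d\}$ has $P_{\mathsf N}$-probability at least $0.99$. On $F$ we have $f\le e^{0.007d}$ throughout $\mathcal S$. The superlevel sets of $f$ are quadric sets. Integrating \eqref{e:vc} over the levels gives, on $F$,
\[
\Big|\int f\,d\nu_1-\int f\,d\nu\Big|\le C(d+1)e^{(0.007-1/128)d}=o(1).
\]
For every transcript event $A$ and large $d$, it follows that
\begin{equation}\label{e:indist}
P_{\nu_1}(A)\ge P_\nu(A\cap F)-o(1)\ge P_{\nu_0}(A)-0.01-o(1)\ge P_{\nu_0}(A)-\tfrac1{12}.
\end{equation}

\emph{The regret.} Draw all $\theta_g/\delta$ independently from $\nu_0$. Some path $g$ is played at most $T/G$ times in expectation, and hence at most $n_0$ times with probability at least $1/3$. This event can be decided with $n_0$ plays of $g$, by simulating the algorithm and the other paths.

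Now draw $\theta_g/\delta$ from $\nu_1$ instead. By \eqref{e:indist}, the event still has probability at least $1/4$. On it, other paths are used in at least $T/4$ rounds, each with mean loss at least $\delta\sqrt d/4$ against the best arm of $g$. No round has a mean gain against that arm. The average regret is therefore at least $T\delta\sqrt d/64\ge cd\sqrt{GT}$.
\end{proof}

\section{Learning Under Undetected Attacks}
We now present an algorithm that matches these lower bounds and then state its guarantee. The proofs are in the Appendix.

\subsection{D-CORRAL Algorithm}
D-CORRAL, where ``D'' stands for dyadic, chooses paths block by block. It leaves the choice of arm to a separate \emph{arm selector} for each path. Its inputs are an accuracy parameter $\cE\ge\log T$ of the selectors, supplied by Lemma~\ref{l:arm}, and a target $\eps\ge2\eps_0$ for the regret per round, where
\[
\eps_0=\sqrt{\cE G/T}.
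\]
If $\eps>2^{-12}$, it stays on one path throughout. Otherwise, let $L\ge1$ be the largest integer with $2^L\le\eps/\eps_0$ and $2^LL^8\le2^{-11}/\eps$, and set
\begin{equation}\label{e:par}
n=2^L,\quad m=\Big\lceil\frac{T\eps^2L^2}{Gn}\Big\rceil,\quad B=nm,\quad
\alpha=\frac\eps G,\quad\eta=\frac{\eps L^2}{\sqrt G},\quad M=2L^4,\quad\pi=384\eps nL^8.
\end{equation}
Since $T\eps^2/G\ge\cE n^2$ and $\eps nL^8\le2^{-11}$, these parameters satisfy
\begin{equation}\label{e:facts}
m\ge\max\Big\{\log T,2L^2,\frac{L^4}2\Big\},\quad
\frac{T\eps^2L^2}G\le B\le\frac{2T\eps^2L^2}G\le\eps T,\quad
\frac\eta{\sqrt\alpha}\le\frac1{64},\quad\pi\le\frac14,\quad 4\le\frac1\alpha\le\eps T.
\end{equation}
There are $N=\lfloor T/B\rfloor$ blocks. Each consists of $n$ consecutive \emph{cells} of $m$ rounds, indexed modulo $n$. For $-n/2\le u<n/2$, define the dyadic kernel of \cite{gan},
\[
\phi(u)=\frac1L\sum_{l=0}^{L-1}2^{-l}\big(\one\{0\le u<2^l\}-\one\{-2^l\le u<0\}\big).
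\]
Its positive and negative parts each have mass one. Let $\Omega$ be the set of distributions on paths with all entries at least $\alpha$. Let $\mathcal D(q,p)=\sum_g(\sqrt{q(g)}-\sqrt{p(g)})^2/\sqrt{p(g)}$, the Bregman divergence of $-2\sum_g\sqrt{p(g)}$.

\begin{algorithm}[h]
\caption{D-CORRAL}
\begin{algorithmic}[1]
\State \textbf{Initialization}: Let $p_1$ be uniform.
\For{$k=1,\dots,N$}
\State Draw paths $I,J$ independently from $p_k$, and set $Z=0$.
\State Draw the mode \emph{compare}, \emph{detour} or \emph{plain}, with probabilities $\frac12$, $\pi$ and $\frac12-\pi$.
\If{the mode is \emph{compare}}
\State Draw a uniform cell $s$. For $-n/2\le u<n/2$, assign cell $s+u$ to $I$ if $u\ge0$, and to $J$ otherwise.
\State Play the block. Set $Z=[\sum_th_tr_t]_4$, where $h_t=\phi(u)/m$ for $t$ in cell $s+u$.
\ElsIf{the mode is \emph{detour}}
\State Draw a uniform round $u$ of the block, and play $I$ up to and including round $u$.
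\State With probability $\frac12-\frac{[r_u]_M}{2M}$, play $J$ for the rest of that cell. Play $I$ in all other rounds.
\Else
\State Play $I$ throughout the block.
\EndIf
\State Set $y_k(g)=(2Z\one\{I=g\}+\alpha)/p_k(g)$ for every $g$.
\State Set $p_{k+1}=\arg\max_{q\in\Omega}\{\eta\ip{y_k}q-\mathcal D(q,p_k)\}$.
\EndFor
\State In the remaining rounds, keep the current path and play any arms.
\end{algorithmic}
\end{algorithm}

\textbf{Group Selection}: The compare mode estimates the difference between two paths. Its variance is small unless the two paths differ over whole cells, and in that case the detour mode earns a compensating reward. The bonus $\alpha/p_k(g)$ offsets the shortfall of a rarely trained selector.

Cells limit the influence of the shortfalls. No round has weight above $n/B$, so their effect on the estimate is amplified by at most $n$. The choice $n\le\eps/\eps_0$ makes this affordable, while leaving $L=\log_2n$ scales for variance reduction.

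\textbf{Arm Selection}: Whenever path $g$ is played in block $k$, its selector receives the arm set $\mathcal X=\mathcal X_{t,g}$ and the weight $\omega_t=1/p_k(g)\in[1,T]$. It chooses an arm and sees the reward $r$. It is not told the mode. We give three selectors, with $\beta^2=30d\log(5T)$.

\emph{Selector A (general model).} Keep a separate copy of the following routine for each value of $\lfloor\log_2\omega_t\rfloor$. A copy works in epochs of $H=1,2,4,\dots$ calls, with $\lambda=\min\{1,\sqrt{\log(3T)/H}\}$. Each epoch starts from the uniform distribution $q$ on a $(1/T)$-net of the unit ball with at most $(3T)^d$ points. In a call, each net point $\vartheta$ recommends $x_\vartheta\in\arg\max_{x\in\mathcal X}\ip\vartheta x$. Play the recommendation $x$ of a point drawn from $q$. With $\Sigma=\sum_\vartheta q(\vartheta)x_\vartheta x_\vartheta^\top$ and its pseudoinverse $\Sigma^+$, update by
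\[
z_\vartheta=\lambda r\,x_\vartheta^\top\Sigma^+x,\quad
b_\vartheta=2\lambda^2x_\vartheta^\top\Sigma^+x_\vartheta,\quad
u_\vartheta=[z_\vartheta]_1+\min\{b_\vartheta,2\},\quad
q'(\vartheta)\propto q(\vartheta)e^{u_\vartheta}.
\]

\emph{Selector B (case V).} Use LinUCB on the unattacked calls, as in \cite{source}. With $V=I_d+\sum xx^\top$ and $\hat\theta=V^{-1}\sum rx$ summed over those calls, play a maximizer of $\ip{\hat\theta}x+\beta\|x\|_{V^{-1}}$.

\emph{Selector C (case S).} Start from $\hat\theta=0$ and $V=I_d$. In each call, first project $\hat\theta$ in the $V$-norm onto $\{\vartheta:\ip\vartheta z\ge\kappa\text{ for all }z\in\mathcal X\}$. Let $x$ maximize $\ip{\hat\theta}{\cdot}$ over $\mathcal X$. For $z\in\mathcal X$, put
\[
f(z)=\frac{\ip{\hat\theta}z}{\ip{\hat\theta}x}\in(0,1],\qquad
\zeta(z)=z-f(z)x,\qquad U(z)=\beta\|\zeta(z)\|_{V^{-1}}.
\]
Let $x'$ maximize $U(z)-\kappa(1-f(z))$, and write $\zeta=\zeta(x')$. By a fair coin, either play $x'$ and set $\psi=r$, or play $x$ and set $\psi=-f(x')r$. Update by
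\[
V'=V+r\zeta\zeta^\top,\qquad\hat\theta'=\hat\theta+2\psi(V')^{-1}\zeta.
\]
This selector tests the predicted ratio of two rewards, which an attack does not change. Weighting the design matrix by $r$ discounts heavily attacked rounds without identifying them.

Selectors B and C take time polynomial in $d$ and $|\mathcal X|$. The path update is a convex program in $G$ variables. Selector A takes time exponential in $d$.

\subsection{Regret Analysis}
We begin with four lemmas. The first is the only property of the selectors that the path-level analysis uses. Let $\mathcal T_g$ be the set of rounds in which the selector of $g$ is called.

\begin{lemma}\label{l:arm}
There is a universal $C_0\ge1$ with the following property. Let $\cE=C_0d^2\log^2T$ for Selector A, or for Selector B under (V). Let $\cE=C_0\kappa^{-3}d^2\log^2T$ for Selector C under (S). Then, for every $g$ and $j\in\{0,1\}$,
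\begin{equation}\label{e:acc}
\E\sum_{t\in\mathcal T_g}\omega_t^j\rho_t\le\Big(\cE\;\E\sum_{t\in\mathcal T_g}\omega_t^{2j}\Big)^{1/2}.
\end{equation}
\end{lemma}

The next two lemmas concern one block $k$, whose index we drop. Let $\E_k$ condition on the history before it. Let $\bar v(g)$ and $\bar v_i(g)$ be the averages of $v_t(g)$ over the block and over its cell $i$. With sums over $t$ restricted to the block, define
\begin{gather*}
Q_{gg'}=\frac1n\sum_i(\bar v_i(g)-\bar v_i(g'))^2\le4,\qquad Q=\sum_{g,g'}p(g)p(g')Q_{gg'},\\
X=\E_k\sum_t\rho_t,\qquad Y=\E_k\sum_{t:\,g_t=\gamma}\frac{\rho_t}{p(\gamma)}.
\end{gather*}
Define $p^*\in\Omega$ by $p^*(g)=(1-\eps)\one\{g=\gamma\}+\alpha$.

\begin{lemma}\label{l:est}
The estimate $y$ satisfies
\begin{align}
\E_k\ip y{p^*-p}&\ge\bar v(\gamma)-\ip p{\bar v}+\frac\alpha{2p(\gamma)}-4\eps-\frac2m(X+Y),\label{e:mean}\\
2\eta\,\E_k\sum_gp(g)^{3/2}y(g)^2&\le3200\eps+24\eps L^4Q+\frac2mX.\label{e:var}
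\end{align}
\end{lemma}

\begin{lemma}\label{l:gain}
The reward of the block satisfies
\[
\E_k\sum_tr_t\ge B\ip p{\bar v}+24\eps L^4BQ-240\eps B-2X.
\]
\end{lemma}

The last lemma is the usual mirror descent inequality for this regularizer.

\begin{lemma}\label{l:omd}
On every run,
\[
\sum_{k=1}^N\ip{y_k}{p^*-p_k}\le\frac{2\sqrt G}\eta+2\eta\sum_{k=1}^N\sum_gp_k(g)^{3/2}y_k(g)^2.
\]
\end{lemma}

We can now state the main result. Put $\ell(\eps)=\log(e+\min\{\eps/\eps_0,1/\eps\})$, with $\ell(0)=1$.

\begin{theorem}\label{t:main}
Run D-CORRAL with Selector A in the general model, or with Selector B under (V), so that $\eps_0T=\sqrt{C_0}\,d\sqrt{GT}\log T$. For every $\eps\ge2\eps_0$,
\begin{equation}\label{e:trade}
R_T\le C\eps T,\qquad\text{and}\qquad\Gamma_T\le\frac{CG}{\eps^2\ell(\eps)^2}\ \text{ on every run}.
\end{equation}
For any $\tau\ge0$, let $\eps_1=(\tau G/T)^{1/3}$. The choice $\eps=\max\{2\eps_0,\ \eps_1\ell(\eps_1)^{-2/3}\}$ gives
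\begin{equation}\label{e:main}
\reg(T)\le C\Big(d\sqrt{GT}\log T+(\tau G)^{1/3}\Big(\frac T{\ell(\eps_1)}\Big)^{2/3}\Big).
\end{equation}
The same holds for Selector C under (S), with $\eps_0$ and the first term of \eqref{e:main} multiplied by $\kappa^{-3/2}$.
\end{theorem}

\begin{corollary}\label{c:minimax}
Let $\mathfrak R$ be the minimax total regret, either in the general model or under (V).
\begin{itemize}
\item[(a)] If $T\ge G\max\{d^2,\tau w\}$, then $c\Phi\le\mathfrak R\le C\Phi\log T$, where $\Phi=d\sqrt{GT}+(\tau G)^{1/3}(T/\log T)^{2/3}$.
\item[(b)] Fix $\tau>0$ and $b\in(0,1)$. For all large $T$ and all $G,d$ with $Gd^6\le T^b$,
\[
\mathfrak R=\Theta\big((\tau G)^{1/3}(T/\log T)^{2/3}\big),
\]
with constants depending only on $b$.
\item[(c)] Fix $G$, $d$ and $b\in(0,1)$. The least worst-case reward regret with at most $T^b$ switches is $\Theta(T^{1-b/2}/\log T)$.
\end{itemize}
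\end{corollary}

Theorem 1 of \cite{source} obtains its total regret by adding a reward regret of $O(T^{3/4}\sqrt{\log T})$ and a switching cost of $O(T^{1/3})$. By Proposition~\ref{p:switch}(a), $O(T^{1/3})$ switches force $R_T=\Omega(T^{5/6}/\log T)$ even without noise, so no algorithm has both guarantees. The proof in \cite{source} uses $e^z\le1+z+z^2$ for $z\le1$, but with its learning rate $z$ can have order $T^{1/6}$. Theorem~\ref{t:main} makes more switches, as it must, and gives a polynomially smaller total regret than the one stated there. Compared with \cite{gan}, Corollary~\ref{c:minimax}(b) attains the same rate when every action is replaced by an unknown linear bandit, whose dimension may grow polynomially with $T$.

\section{Conclusion}
We determined the minimax regret of joint path selection and DNN partitioning under attacks and switching costs. Choosing the path and learning the partitions contribute additively, and the rates do not depend on whether attacks can be detected. Our results are theoretical, and the constants have not been optimized for deployment. Two questions remain open: whether the factor $\log T$ in the term $d\sqrt{GT}\log T$ can be reduced, and whether undetected attacks can be handled in polynomial time without assumption (S).

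\appendix
\section*{Proof of Lemma \ref{l:arm}}
\begin{proof}
Fix $g$ and write $\theta=\theta_g$. Within a call, write $a=a_t(g)$, and let $\E_t$ condition on everything before the selector randomizes.

\emph{Selector A.} Since $q$ has full support, every $x_\vartheta$ lies in the range of $\Sigma$. The reward of any arm has conditional second moment at most $2$. Hence
\[
\E_tz_\vartheta=\mu_\vartheta:=\lambda a\ip\theta{x_\vartheta}\in[-1,1],\qquad
\E_tz_\vartheta^2\le b_\vartheta,\qquad\sum_\vartheta q(\vartheta)b_\vartheta\le2\lambda^2d.
\]
As $|z-[z]_1|\le z^2$, we get $|\E_t[z_\vartheta]_1-\mu_\vartheta|\le\min\{b_\vartheta,2\}$. Consequently,
\[
\mu_\vartheta\le\E_tu_\vartheta\le\mu_\vartheta+2b_\vartheta,\qquad\E_tu_\vartheta^2\le6b_\vartheta,\qquad u_\vartheta\le3.
\]
Using $e^u\le1+u+2u^2$ for $u\le3$, and $\log z\le z-1$, we obtain
\[
\E_t\log\sum_\vartheta q(\vartheta)e^{u_\vartheta}\le\sum_\vartheta q(\vartheta)\mu_\vartheta+28\lambda^2d.
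\]
Let $\vartheta^*$ be a net point nearest to $\theta$. The mean of its recommendation is within $2/T$ of the optimum, so
\[
\E_t\log q'(\vartheta^*)-\log q(\vartheta^*)\ge\lambda(\E_t\rho_t-2/T)-28\lambda^2d.
\]
The quantity $\log q(\vartheta^*)$ starts at no less than $-d\log(3T)$ and is never positive. Sum over the at most $\min\{H,T\}$ calls of an epoch. Conditionally on its start, its expected total shortfall is at most $d\log(3T)/\lambda+28\lambda dH+2$. This is at most $31d\sqrt{H\log(3T)}$ when $H\ge\log(3T)$. For smaller $H$, the same bound follows from $\rho_t\le2$.

Let $N_i$ count the calls of copy $i$. An epoch of length $H$ starts only if $H\le N_i$, and the sum of $\sqrt H$ over these epochs is at most $4\sqrt{N_i}$. So copy $i$ has expected total shortfall at most $124d\sqrt{\log(3T)\E N_i}$. There are at most $w$ copies, and copy $i$ receives weights in $[2^i,2^{i+1})$. By Cauchy--Schwarz, the left side of \eqref{e:acc} is at most
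\[
248d\sqrt{\log(3T)}\sum_i\sqrt{4^{ij}\E N_i}\le248d\Big(w\log(3T)\,\E\sum_{t\in\mathcal T_g}\omega_t^{2j}\Big)^{1/2}.
\]

For the other two selectors, Cauchy--Schwarz shows that it suffices to prove $\E\sum_{t\in\mathcal T_g}\rho_t^2\le\cE$. We use the standard potential bound. For at most $T$ vectors $z_i$ of norm at most $2$, and $V_i=I_d+\sum_{i'\le i}z_{i'}z_{i'}^\top$,
\begin{equation}\label{e:pot}
\frac12\sum_i\min\{1,\|z_i\|^2_{V_{i-1}^{-1}}\}\le\sum_i\|z_i\|^2_{V_i^{-1}}\le d\log(5T).
\end{equation}
Indeed, if $b=\|z_i\|^2_{V_{i-1}^{-1}}$, then $\|z_i\|^2_{V_i^{-1}}=b/(1+b)\le\log(1+b)=\log(\det V_i/\det V_{i-1})$.

\emph{Selector B.} By \cite[Theorem 2]{aps}, with probability at least $1-1/T$, at all times
\[
\|\hat\theta-\theta\|_V\le1+\sqrt{2\log T+\log\det V}\le\beta.
\]
On this event, optimism gives $\rho_t\le2\beta\min\{1,\|x_t\|_{V^{-1}}\}$ in unattacked calls. In attacked calls, $\rho_t=0$. By \eqref{e:pot}, $\E\sum\rho_t^2\le8\beta^2d\log(5T)+4$.

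\emph{Selector C.} We first establish a confidence bound. By construction, $\ip{\hat\theta}{\zeta(z)}=0$ for every arm $z$. Put $u=\ip\theta\zeta=\ip{\theta-\hat\theta}\zeta$. Assumption (S) gives
\[
|u|\le1,\qquad\E_t\psi=au/2,\qquad a\kappa\le\E_tr\le a,\qquad|\psi|\le r\le1.
\]
Expanding the update yields
\[
\|\hat\theta'-\theta\|_{V'}^2=\|\hat\theta-\theta\|_V^2+F+4\psi^2\|\zeta\|^2_{(V')^{-1}},\qquad F=ru^2-4\psi u.
\]
Here $\E_tF\le-au^2$ and $|F|\le5r|u|$, so $\E_tF^2\le25au^2$. Therefore
\[
\E_te^{F/25}\le1+\E_tF/25+\E_tF^2/625\le1.
\]
By the maximal inequality for nonnegative supermartingales, with probability at least $1-1/T$ all partial sums of the terms $F$ are at most $25\log T$. The projections do not increase $\|\hat\theta-\theta\|_V$, because each is onto a convex set containing $\theta$. Apply \eqref{e:pot} to the vectors $\sqrt r\,\zeta$ and use $\psi^2\le r$. On the event above, at all times,
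\[
\|\hat\theta-\theta\|_V^2\le1+25\log T+4d\log(5T)\le\beta^2.
\]

Consider a call in which this bound holds, and let $\mu=\ip\theta x\in[\kappa,1]$. Every arm $z$ satisfies
\[
\big|\ip\theta z-\mu+\mu(1-f(z))\big|=|\ip\theta{\zeta(z)}|\le U(z).
\]
For an optimal arm $z^*$, the choice of $x'$ gives
\[
0\le\ip\theta{z^*}-\mu\le U(z^*)-\kappa(1-f(z^*))\le U(x')-\kappa(1-f(x')).
\]
Thus $x$ is within $U(x')$ of optimal, and $1-f(x')\le U(x')/\kappa$. Moreover, $\mu-\ip\theta{x'}\le1-f(x')+U(x')$. Both arms are therefore within $\min\{1,3U(x')/\kappa\}$ of optimal. Using $a^2\le a\le\E_tr/\kappa$,
\[
\rho_t^2\le\frac{9\beta^2a}{\kappa^2}\min\{1,\|\zeta\|^2_{V^{-1}}\}
\le\frac{9\beta^2}{\kappa^3}\,\E_t\min\{1,\|\sqrt r\,\zeta\|^2_{V^{-1}}\}.
\]
The failure event contributes at most $1$ to $\E\sum\rho_t^2$. By \eqref{e:pot}, $\E\sum\rho_t^2\le18\beta^2\kappa^{-3}d\log(5T)+1$.
\end{proof}

\section*{Proof of Lemma \ref{l:est}}
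\begin{proof}
In the compare mode, $Z=[Z_0-Z_1+Z_2]_4$, where
\[
Z_0=\sum_th_tv_t(g_t),\qquad Z_1=\sum_th_t\rho_t,\qquad Z_2=\sum_th_t\xi_t.
\]
The weights satisfy $|h_t|\le1/m$ and $\sum_t|h_t|=2$.

\emph{The signal.} The shift $s$ is uniform, so $\E_sZ_0=\bar v(I)-\bar v(J)$. For the second moment we repeat the Fourier estimate of \cite{gan}. Let $z\ne1$ be an $n$th root of unity, and put $\delta=|1-z|$. Since $|1-z^{2^l}|\le\min\{2,2^l\delta\}$,
\[
\Big|\sum_u\phi(u)z^u\Big|\le\frac1L\sum_l\frac{|1-z^{2^l}|^2}{2^l\delta}
\le\frac1L\sum_l\min\Big\{2^l\delta,\frac4{2^l\delta}\Big\}\le\frac8L.
\]
At $z=1$ the left side vanishes. Now write
\[
Z_0=\sum_u\phi(u)\bar v_{s+u}(J)+\sum_{u\ge0}\phi(u)\big(\bar v_{s+u}(I)-\bar v_{s+u}(J)\big).
\]
Parseval's identity for the first sum and Jensen's inequality for the second give
\begin{equation}\label{e:z0}
\E_sZ_0^2\le128/L^2+2Q_{IJ}.
\end{equation}

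\emph{The noise.} Condition on the past, the mode, and $I,J,s$. Then $Z_2$ is centered and sub-Gaussian with variance proxy $\sum_th_t^2\le2/m\le1/L^2$. Since $|v_t(g_t)-\rho_t|\le1$, we have $|Z_0-Z_1|\le2$. The clipping error is therefore at most $(|Z_2|-2)_+$. Its conditional mean is at most $\int_2^\infty2e^{-mx^2/4}dx\le2e^{-m}\le2/T$.

\emph{Proof of \eqref{e:mean}.} Put $\chi=p^*(I)/p(I)-1$. Since $p\in\Omega$,
\[
-1\le\chi\le\frac{\one\{I=\gamma\}}{p(\gamma)},\qquad\E_k|\chi|\le2,\qquad
\ip y{p^*-p}\ge2Z\chi+\frac\alpha{2p(\gamma)}-\eps.
\]
The compare mode has probability $1/2$, and $Z=0$ in the other modes. The contribution of $Z_0$ to $\E_k[2Z\chi]$ is thus
\[
\sum_g(p^*(g)-p(g))(\bar v(g)-\ip p{\bar v})=\ip{p^*-p}{\bar v}\ge\bar v(\gamma)-\ip p{\bar v}-2\eps.
\]
The term $Z_2$ contributes zero, and clipping contributes at least $-4/T\ge-\eps$.

If $h_t>0$, then $g_t=I$, so $\chi h_t\le\one\{g_t=\gamma\}/(mp(\gamma))$. If $h_t<0$, then $\chi h_t\le1/m$. Because $\rho_t\ge0$, the term $-Z_1$ contributes at least $-2(X+Y)/m$. These last inequalities hold on every run, so the dependence of $\rho_t$ on the shift does not matter. Adding the contributions proves \eqref{e:mean}.

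\emph{Proof of \eqref{e:var}.} By the definition of $y$ and \eqref{e:facts},
\[
2\eta\sum_gp(g)^{3/2}y(g)^2\le\frac{16\eta Z^2}{\sqrt{p(I)}}+4\eta G\alpha^{3/2}\le\frac{16\eta Z^2}{\sqrt{p(I)}}+\eps.
\]
In the compare mode, $Z^2\le3(Z_0^2+Z_1^2+Z_2^2)$. Also $|Z_1|\le2$, so $Z_1^2\le\frac2m\sum_t\rho_t$. With \eqref{e:z0}, this gives
\[
\E_k\frac{16\eta Z^2}{\sqrt{p(I)}}\le8\eta\sum_{g,g'}\sqrt{p(g)}\,p(g')\Big(\frac{387}{L^2}+6Q_{gg'}\Big)+\frac{96\eta}{m\sqrt\alpha}X.
\]
The last term is at most $2X/m$. Since $\sum_g\sqrt{p(g)}\le\sqrt G$, the terms with $387/L^2$ total at most $3096\eps$. Finally,
\[
\eta\sqrt{p(g)}=\eps L^2\sqrt{p(g)/G}\le\frac\eps2\Big(\frac1G+L^4p(g)\Big),
\]
so the terms with $Q_{gg'}$ total at most $96\eps+24\eps L^4Q$. This proves \eqref{e:var}.
\end{proof}

\section*{Proof of Lemma \ref{l:gain}}
\begin{proof}
We have $\E_k\sum_tr_t=\E_k\sum_tv_t(g_t)-X$. Given the compare or the plain mode, every $g_t$ has law $p$, so $\sum_tv_t(g_t)$ has mean $B\ip p{\bar v}$.

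Let $\E'$ denote $\E_k$ conditioned on the detour mode. Put $\Delta_t=v_t(I)-v_t(J)$, and let $A_u$ be the sum of $\Delta_t$ over the rounds after $u$ in the cell of $u$. Then $|A_u|\le2m$. Exchanging $I$ and $J$ shows that $\E'A_u=0$. Hence
\begin{equation}\label{e:det}
\E'\sum_tv_t(g_t)=B\ip p{\bar v}+\frac1{2M}\E'\big[[r_u]_MA_u\big].
\end{equation}
The same symmetry gives $\E'[v_u(I)A_u]=\frac12\E'[\Delta_uA_u]$. In each cell,
\[
2\sum_{u<t}\Delta_u\Delta_t=\Big(\sum_t\Delta_t\Big)^2-\sum_t\Delta_t^2\ge\Big(\sum_t\Delta_t\Big)^2-4m.
\]
Averaging over the $B$ choices of $u$ gives $\E'[v_u(I)A_u]\ge mQ/4-1$.

It remains to replace $v_u(I)$ by $[r_u]_M$. The noise is centered given $I,J,u$. Clipping changes $r_u$ by at most $(|\xi_u|-(M-1))_+\le\xi_u^2/(4L^4)$. Up to and including round $u$, a detour block has the same law as a plain block. The plain mode has probability at least $1/4$, so
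\[
\E'\rho_u=\frac1B\,\E_k\Big[\sum_t\rho_t\,\Big|\,\text{plain}\Big]\le\frac{4X}B.
\]
It follows that
\[
\E'\big[[r_u]_MA_u\big]\ge\frac{mQ}4-1-\frac m{2L^4}-\frac{8X}n.
\]
Multiply by $\pi/(2M)=96\eps nL^4$, which is at most $1/16$. By \eqref{e:det}, the detour mode adds at least
\[
24\eps L^4BQ-96\eps nL^4-48\eps B-X
\]
to $B\ip p{\bar v}$. Since $L^4\le2m$, the second term is at least $-192\eps B$, and the lemma follows.
\end{proof}

\section*{Proof of Lemma \ref{l:omd}}
\begin{proof}
The optimality condition for $p_{k+1}$ and the three-point identity for Bregman divergences give
\[
\eta\ip{y_k}{p^*-p_k}\le\mathcal D(p^*,p_k)-\mathcal D(p^*,p_{k+1})+\big\{\eta\ip{y_k}{p_{k+1}-p_k}-\mathcal D(p_{k+1},p_k)\big\}.
\]
Fix a coordinate and write $p=p_k(g)$, $y=y_k(g)$ and $z=\sqrt{p_{k+1}(g)}-\sqrt p$. Since $|Z|\le4$, we have $\eta|y|\sqrt p\le9\eta/\sqrt\alpha\le1/2$. The contribution of this coordinate to the braces is
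\[
\eta y(2\sqrt p\,z+z^2)-\frac{z^2}{\sqrt p}\le2\eta y\sqrt p\,z-\frac{z^2}{2\sqrt p}\le2\eta^2p^{3/2}y^2.
\]
Sum over $g$ and $k$, and use $\mathcal D(p^*,p_1)\le2\sqrt G$.
\end{proof}

\section*{Proof of Theorem \ref{t:main}}
\begin{proof}
If $\eps>2^{-12}$, then $\Gamma_T=0$ and $R_T\le2T$, so \eqref{e:trade} holds. Assume $\eps\le2^{-12}$.

\emph{Switches.} A block has at most one switch at its start and two inside it. By \eqref{e:facts}, $\Gamma_T\le3N\le3G/(\eps L)^2$. The maximality of $L$ implies $2^{L+1}>\eps/\eps_0$ or $2^{L+12}(L+1)^8>1/\eps$. In both cases $L\ge c\ell(\eps)$, which gives the switching bound.

\emph{Reward regret.} Restore the block indices and put
\[
\mathbf X=\E\sum_kX_k,\qquad\mathbf Y=\E\sum_kY_k,\qquad\mathbf Q=\E\sum_kQ_k,\qquad\mathbf W=B\,\E\sum_k\frac1{p_k(\gamma)}.
\]
Take expectations in Lemma~\ref{l:omd}, insert Lemma~\ref{l:est}, and multiply by $B$. Since $2B\sqrt G/\eta\le4\eps T$,
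\[
B\,\E\sum_k\big(\bar v(\gamma)-\ip{p_k}{\bar v}\big)\le3208\eps T+24\eps L^4B\mathbf Q+4n\mathbf X+2n\mathbf Y-\frac\alpha2\mathbf W,
\]
where $\bar v$ in the $k$th term refers to block $k$. Lemma~\ref{l:gain} cancels the term in $\mathbf Q$. The rounds after the last block cost at most $2B\le2\eps T$. Using $n\ge2$, we obtain
\begin{equation}\label{e:sum}
R_T\le3450\eps T+5n\mathbf X+2n\mathbf Y-\frac\alpha2\mathbf W.
\end{equation}

Lemma~\ref{l:arm} with $j=0$ gives $\mathbf X\le\sum_g\sqrt{\cE\,\E|\mathcal T_g|}\le\sqrt{\cE GT}=\eps_0T$. Since $n\eps_0\le\eps$, we have $5n\mathbf X\le5\eps T$.

In block $k$, path $\gamma$ is played only if $\gamma\in\{I,J\}$, which has conditional probability at most $2p_k(\gamma)$. Hence $\E\sum_{t\in\mathcal T_\gamma}\omega_t^2\le2\mathbf W$. Lemma~\ref{l:arm} with $j=1$ now gives
\[
2n\mathbf Y-\frac\alpha2\mathbf W\le2n\sqrt{2\cE\mathbf W}-\frac\alpha2\mathbf W\le\frac{4n^2\cE}\alpha=\frac{4n^2\eps_0^2T}\eps\le4\eps T.
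\]
Substituting into \eqref{e:sum} completes the proof of \eqref{e:trade}.

\emph{Total regret.} The case $\tau=0$ is immediate. Otherwise, let $z=\min\{\eps_1/\eps_0,1/\eps_1\}$ and $\ell_1=\ell(\eps_1)=\log(e+z)$. We claim that the chosen $\eps$ has $\ell(\eps)\ge c\ell_1$. If $z\le2$, then $\ell(\eps)\ge1\ge\ell_1/2$. If $z>2$, then $\eps_1\ell_1^{-2/3}\le\eps\le\eps_1$, so $\ell(\eps)\ge\log(e+z\ell_1^{-2/3})\ge c\ell_1$. Since $\tau G=\eps_1^3T$, \eqref{e:trade} gives
\[
\tau\Gamma_T\le\frac{C\tau G}{\eps_1^2\ell_1^{-4/3}\ell_1^2}=C\eps_1T\ell_1^{-2/3},\qquad
R_T\le CT\big(\eps_0+\eps_1\ell_1^{-2/3}\big).
\]
Adding these bounds proves \eqref{e:main}. The selectors entered only through \eqref{e:acc}, so the argument covers all three.
\end{proof}

\section*{Proof of Corollary \ref{c:minimax}}
\begin{proof}
Part (a) follows from Propositions~\ref{p:switch}(b) and~\ref{p:dim}, and from \eqref{e:main} with $\ell\ge1$.

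For (b), note that
\[
\frac{\eps_1}{\eps_0}=\frac{\tau^{1/3}}{\sqrt{C_0}\log T}\Big(\frac T{Gd^6}\Big)^{1/6},\qquad\frac1{\eps_1}=\Big(\frac T{\tau G}\Big)^{1/3}.
\]
Both exceed $T^{(1-b)/7}$ for large $T$. Hence $\ell(\eps_1)\ge\frac{1-b}7\log T$ and $\eps_0\le\eps_1/\log^{2/3}T$. The upper bound follows from \eqref{e:main}, and the lower bound from Proposition~\ref{p:switch}(b).

For (c), take $\eps=A\sqrt{G/T^b}/\log T$ with a constant $A$. For large $T$, we have $\eps\ge2\eps_0$ and $\ell(\eps)\ge\frac13\min\{b,1-b\}\log T$. If $A$ is large enough in terms of $b$, then \eqref{e:trade} gives $\Gamma_T\le T^b$ and $R_T=O(T^{1-b/2}/\log T)$. Proposition~\ref{p:switch}(a) gives the matching lower bound.
\end{proof}

\end{document}
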